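# Sharp Bounds for Bandits with Movement Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the adversarial bandit problem in which the $k$ arms are the points of a metric space $X$ and the learner pays for the distance that it travels. The minimax regret of this problem was known up to logarithmic factors. Let $\Gamma(X)$ be the price of the cheapest electrical network on $X$ whose effective resistances are all at most $1$, where a unit of conductance between two arms costs their distance. For every finite $X$, every $\delta\le\min\{1/16,1/k\}$, and every horizon $T$ above a fixed polynomial in the parameters, we prove that the least regret which can be guaranteed with probability $1-\delta$ is
$$\Theta\Big(\big(\Gamma(X)\ln\tfrac1\delta\big)^{1/3}\,(T/\ln T)^{2/3}\Big),$$
with absolute constants. For expected regret we prove the lower bound $\Omega(\Gamma(X)^{1/3}(T/\ln T)^{2/3})$. It is sharp within a factor $O((\ln k)^{1/3})$ for all spaces, and within a constant factor for grids of fixed dimension $d\ge2$. For $k$ evenly spaced points of $[0,1]$ we have $\Gamma=\Theta(\ln^2k)$. Hence neither the covering complexity of earlier work nor the weight of a minimum spanning tree determines the regret up to a constant factor.

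## 1 Introduction

The owner of a food truck must decide each morning where to park. In the evening she knows how the chosen spot did, but not how the others would have done. Demand drifts across the whole city, so the most informative days are the ones just before and just after a move, and each move costs fuel in proportion to its length. How much must she lose compared with the best fixed spot, and how does the answer depend on the map?

We use the model of [KLM]. Let $(X,c)$ be a known metric space with $k\ge2$ points, called arms, and diameter $\Delta$. An adversary fixes loss functions $\ell_1,\dots,\ell_T:X\to[0,1]$ in advance. In round $t$, a randomized learner chooses $x_t\in X$ and sees only $\ell_t(x_t)$. Its regret is
$$R=\sum_{t=1}^T\ell_t(x_t)+\sum_{t=2}^Tc(x_{t-1},x_t)-\min_{x\in X}\sum_{t=1}^T\ell_t(x).$$
Let $\operatorname{opt}(X,T)$ be the infimum over learners of the worst-case value of $\mathbb ER$. Let $\operatorname{opt}_\delta(X,T)$ be the infimum of the numbers $r$ for which some learner has $\Pr(R>r)\le\delta$ on every loss sequence.

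Most earlier work concerns the uniform metric, in which all distances equal $1$. Playing in batches [ADT] gives $\operatorname{opt}(X,T)=O(k^{1/3}T^{2/3})$, and the paper [DDKP] proved a lower bound of $\Omega(k^{1/3}T^{2/3}/\ln T)$. The recent paper [Gan] closed this gap by showing that the answer is $\Theta(k^{1/3}T^{2/3}/\ln^{2/3}(2+T/k))$ for $T\ge k$. The paper [AT] gave the high-probability bound $\operatorname{opt}_\delta(X,T)=O(k^{1/3}T^{2/3}\ln^{2/3}(k/\delta)/\ln^{1/3}k)$.

For general metrics of diameter $1$, the paper [KLM] proved that $\operatorname{opt}(X,T)$ equals $\max\{\mathcal C^{1/3}T^{2/3},\sqrt{kT}\}$ up to logarithmic factors. Here $\mathcal C=\sup_{r<1}rN(r)$, where $N(r)$ is the least number of closed balls of radius $r$ that cover $X$. This leaves open which property of the metric determines the regret up to a constant factor. The result of [Gan] does not answer the question, since transferring it to another metric loses a power of the ratio between the largest and smallest distances.

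A *network* $w$ assigns a conductance $w_e\ge0$ to each pair $e=\{x,y\}$ of arms. Its *price* is $\sum_ew_ec_e$, where $c_e=c(x,y)$. Let $\Gamma=\Gamma(X)$ be the least price of a network in which every effective resistance is at most $1$. Call the horizon $T$ *long* if
$$T\ge(64K)^{150},\qquad K=\max\{k,\ \Delta,\ 1/\Delta,\ \ln(1/\delta)\}.$$
In statements about $\operatorname{opt}(X,T)$, take $\delta=1/16$ in this definition. We have not tried to optimize the exponent. Our main result answers the question for guarantees that hold with high probability.

**Theorem 1.1.** *For every finite metric space $X$, every $0<\delta\le\min\{1/16,1/k\}$, and every long $T$, we have*
$$\operatorname{opt}_\delta(X,T)=\Theta\Big(\big(\Gamma\ln\tfrac1\delta\big)^{1/3}(T/\ln T)^{2/3}\Big),$$
*where the constants do not depend on $X$, $\delta$, or $T$.*

This improves the bound of [AT] even for the uniform metric, where $\Gamma=\Theta(k)$. For expected regret, our bounds have the same dependence on $T$, but we do not close the gap for every metric. Let $r_j=2^{-j}\Delta$, $H=\lceil\log_2k\rceil$, and
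$$\mathcal C_\alpha=\Big(\sum_{j=0}^{H-1}\big(r_jN(r_j)\big)^\alpha\Big)^{1/\alpha}.$$

**Theorem 1.2.** *For every finite metric space $X$ and every long $T$, we have, with absolute constants,*
$$\operatorname{opt}(X,T)=\Omega\big(\Gamma^{1/3}(T/\ln T)^{2/3}\big)\quad\text{and}\quad\operatorname{opt}(X,T)=O\big(\min\{\Gamma\ln k,\ \mathcal C_{1/3}\}^{1/3}(T/\ln T)^{2/3}\big).$$

These bounds match for grids of dimension at least $2$. In dimension $1$, an extra factor appears.

**Theorem 1.3.** *Let $X=\{0,\frac1s,\dots,1\}^d$ with the maximum norm, so that $k=(s+1)^d$, and let $T$ be long.*

1. *If $d\ge2$, then $\operatorname{opt}(X,T)=\Theta\big(k^{\frac{d-1}{3d}}(T/\ln T)^{2/3}\big)$, with constants depending only on $d$.*
2. *If $d=1$, then $\operatorname{opt}(X,T)=\Omega\big((T\ln k/\ln T)^{2/3}\big)$. For $\delta\le\min\{1/16,1/k\}$, we have $\operatorname{opt}_\delta(X,T)=\Theta\big((\ln\frac1\delta)^{1/3}(T\ln k/\ln T)^{2/3}\big)$.*

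For $d=1$, both $\mathcal C$ and the weight of a minimum spanning tree are $\Theta(1)$, so neither one determines the regret up to a constant factor.

Our method comes from the online learning of smooth functions. The paper [GZ], building on [KL, Long], treats the action $\int f'^2$ of the linear interpolant as a budget shared by all dyadic scales. Its upper bound charges errors to increments of the action and sums them with Hölder's inequality. Its adversary spreads the budget thinly over the scales and gives up the trials that would violate a pointwise constraint, after showing that at most half of the trials do so.

We use this idea in time and in space. In time, we apply it to the cumulative loss of an arm, which is a Lipschitz function. It shows that one move between two similar arms measures their difference with a standard deviation of order $1/\ln T$. In space, the moves then behave as conductances, and the information that they give about a hidden function is governed by its action on the resulting network. This leads to $\Gamma$.

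Several other ingredients have earlier sources. For the uniform metric, [Gan] gains the logarithmic factor by giving more weight to observations near a switch, and cancels the errors caused by blocking with occasional detours. Our probes and sprints serve these two purposes. Hiding a gap under multiscale Gaussian noise is due to [DDKP], and lower bounds for bandits at confidence $1-\delta$ appear in [GL]. Martingale bounds for averages over dyadic windows appear in [Dr]. The dual description of $\Gamma$ is an instance of duality in optimal design [KW]. Maximal inequalities of the kind in Section 3 are classical [Tal], and the factor $\ln^2k$ is the one in the Rademacher–Menshov theorem.

Section 2 proves Theorems 1.1 and 1.2. Subsection 2.1 gives the lower bounds, Subsections 2.2 and 2.3 construct the learner, and Subsections 2.4 and 2.5 give the upper bounds. Section 3 proves Theorem 1.3, and Section 4 lists open problems.

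## 2 Results for arbitrary finite metric spaces

Orient each pair $e=(x,y)$ arbitrarily, and write $\nabla_ef=f(x)-f(y)$. Define the *action* of $f:X\to\mathbb R$ on a network $w$ by
$$J_w[f]=\sum_ew_e(\nabla_ef)^2.$$
Call $w$ *admissible* if $J_w[f]\ge(\max f-\min f)^2$ for all $f$. By Dirichlet's principle, this says that all effective resistances are at most $1$. Thus $\Gamma$ is the least price of an admissible network, and we use only this description. A *profile* is a function on $X$ with minimum $0$ and maximum $1$.

**Lemma 2.1.** *$\Gamma$ is the largest $G$ for which some finitely supported random profile $F$ satisfies $\mathbb E(\nabla_eF)^2\le c_e/G$ for all $e$. Also, $\Delta\le\Gamma\le(k-1)\Delta$.*

*Proof.* If such an $F$ exists and $w$ is admissible, then $1\le\mathbb EJ_w[F]\le\sum_ew_ec_e/G$. Hence $G\le\Gamma$.

Conversely, let $\mathcal K$ be the convex hull of the vectors $((\nabla_ef)^2/c_e)_e$ over all profiles $f$. This set is compact. By the minimax theorem,
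$$\min_{a\in\mathcal K}\max_ea_e=\max_{w\text{ of price }1}\ \min_{f\text{ a profile}}J_w[f].$$
The right side is at most $1/\Gamma$, since otherwise rescaling $w$ would give an admissible network of price less than $\Gamma$. A minimizer in $\mathcal K$ is a finite convex combination, which gives $F$.

If $x_0$ is an endpoint of a diameter, the profile $f=c(x_0,\cdot)/\Delta$ has $(\nabla_ef)^2\le c_e/\Delta$, so $\Gamma\ge\Delta$. The network with all conductances $2/k$ has $J_w[f]=2\sum_x(f(x)-\bar f)^2$, where $\bar f$ is the mean of $f$. It is therefore admissible, and its price is at most $(k-1)\Delta$. $\square$

The next lemma uses the star–mesh transformation. It will let the learner leave bad arms out of its network.

**Lemma 2.2.** *Every nonempty subset of $X$ has an admissible network of price at most $\Gamma(X)$.*

*Proof.* It suffices to remove one arm $x_0$ from an admissible network $w$ without raising the price. Put $b_x=w_{\{x_0,x\}}$ and $b=\sum_xb_x$. Then $b=J_w[\mathbf 1_{x_0}]\ge1$. On the remaining arms, define $w'_{\{x,y\}}=w_{\{x,y\}}+b_xb_y/b$.

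If we extend $f$ by $f(x_0)=\sum_xb_xf(x)/b$, then $J_w[f]=J_{w'}[f]$, so $w'$ is admissible. By the triangle inequality, the added price is at most
$$\sum_{\{x,y\}}\frac{b_xb_y}{b}\big(c(x,x_0)+c(x_0,y)\big)\le\sum_xb_x\,c(x,x_0),$$
which is the price removed. $\square$

We also need the standard properties of unit currents.

**Lemma 2.3.** *Let $w$ be admissible and let $x\ne o$ be arms. There are numbers $\phi_e\in[-1,1]$, vanishing where $w_e=0$, such that $\sum_e\phi_e^2/w_e\le1$ and $\sum_e\phi_e\nabla_ef=f(x)-f(o)$ for all $f$.*

*Proof.* Let $h$ minimize $J_w$ subject to $h(x)=1$ and $h(o)=0$. By truncation, we may assume that $h$ is a profile. Put $\phi_e=w_e\nabla_eh/J_w[h]$. Then $\sum_e\phi_e^2/w_e=1/J_w[h]\le1$.

Minimality gives $\sum_e\phi_e\nabla_eg=0$ whenever $g(x)=g(o)$. Taking $g=f-(f(x)-f(o))h$ proves the identity.

If $\phi_e\ne0$, choose $r$ strictly between the values of $h$ at the ends of $e$, and apply the identity to $f=\mathbf 1\{h>r\}$. All terms are nonnegative, they sum to $1$, and one of them is $|\phi_e|$. $\square$

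### 2.1 Lower bounds for $\operatorname{opt}_\delta(X,T)$ and $\operatorname{opt}(X,T)$

In this subsection, let $T\ge2$, $D=\lceil\log_2T\rceil$, and $\sigma^2=1/(128(D+1))$. Give each dyadic subinterval $I$ of $\{1,\dots,2^D\}$ an independent variable $\gamma_I\sim N(0,\sigma^2)$, and set
$$Z_t=\tfrac12+\sum_{I\ni t}\gamma_I.$$
The variance $1/128$ of $Z_t$ is thus divided equally among the $D+1$ scales.

For $\varepsilon>0$ and $h:X\to[0,1]$, let $\ell_t(x)$ be the point of $[0,1]$ closest to $Z_t+\varepsilon h(x)$. Put $O_t=Z_t+\varepsilon h(x_t)$. For a fixed learner, $x_t$ is a function of its random seed and $O_1,\dots,O_{t-1}$. Let $P_h$ be the joint law of the seed and $(O_t)_{t\le T}$, so that $P_0$ corresponds to $h\equiv0$.

Let $\mathcal P$ be the set of pairs $(s,t)$ with $t\le T$ such that $s$ and $t$ are the first rounds of the left and right halves of a dyadic interval.

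**Lemma 2.4.** *We have*
$$\operatorname{KL}(P_0\|P_h)\le\frac{\varepsilon^2}{2\sigma^2}\,\mathbb E_0\Big[1+\sum_{(s,t)\in\mathcal P}\big(h(x_t)-h(x_s)\big)^2\Big].$$

*Proof.* Condition on the seed. Let $A$ be the incidence matrix of rounds and dyadic intervals. The covariance of $Z$ is $\sigma^2AA^{\mathsf T}$, which is positive definite because singletons are dyadic. Write it as $CC^{\mathsf T}$ with $C$ lower triangular, and put $a_t=\varepsilon h(x_t)$.

Under $P_h$, the vector $C^{-1}(O-\frac12\mathbf 1)$ is a standard Gaussian vector plus $C^{-1}a$. Coordinate $t$ of this shift is determined by the first $t-1$ coordinates of the vector. The chain rule therefore gives $\operatorname{KL}(P_0\|P_h)=\frac12\mathbb E_0\|C^{-1}a\|^2$.

The rows of $\sigma C^{-1}A$ are orthonormal, so $\|C^{-1}a\|\le\|\theta\|/\sigma$ whenever $a=A\theta$. Take $\theta_I=a_1$ for the whole interval, $\theta_I=a_t-a_s$ for the right half corresponding to $(s,t)\in\mathcal P$, and $\theta_I=0$ otherwise. The sum of $\theta$ over an interval $I$ and its ancestors telescopes to $a_{\min I}$ whenever $\min I\le T$. Hence $a=A\theta$, and the lemma follows. $\square$

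**Theorem 2.5.** *Let $0<\delta\le1/16$, $\lambda=\ln(1/\delta)$, and $T\ge64\Gamma\lambda$. Then*
$$\operatorname{opt}_\delta(X,T)\ge\tfrac1{32}(\Gamma\lambda)^{1/3}(T/D)^{2/3}.$$
*If $T\ge178\Gamma$, then $\operatorname{opt}(X,T)\ge\frac1{512}\Gamma^{1/3}(T/D)^{2/3}$.*

*Proof.* Set $\varepsilon=\frac18(\Gamma\lambda/(TD^2))^{1/3}\le\frac1{32}$, so that the first claimed bound is $\varepsilon T/4$.

When $h$ is a profile, a zero of $h$ is a best arm in every round. The regret is then at least the distance travelled. Modify the learner so that it stays in place forever once its next move would bring this distance above $\varepsilon T/4$. If the modified learner has regret at least $\varepsilon T/4$, then so does the original one. We may therefore assume that the distance travelled is at most $\varepsilon T/4$.

At each of the $D$ scales, the pairs in $\mathcal P$ span disjoint time intervals. The triangle inequality gives
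$$\sum_{(s,t)\in\mathcal P}c(x_s,x_t)\le D\varepsilon T/4.$$
Average the bound of Lemma 2.4 over the random profile of Lemma 2.1, noting that $P_0$ does not depend on it. We obtain a profile $f$ such that, for both $h=f$ and $h=1-f$,
$$\operatorname{KL}(P_0\|P_h)\le64(D+1)\varepsilon^2\Big(1+\frac{D\varepsilon T}{4\Gamma}\Big)\le128D\varepsilon^2+\frac{32D^2\varepsilon^3T}{\Gamma}\le\frac18+\frac\lambda{16}<\frac\lambda8.$$

Call round $t$ *good* if $O_t\in[\frac14,\frac34]$. In a good round, the losses of $x_t$ and of the best arm are not clipped, so they differ by $\varepsilon h(x_t)$. Thus $R\ge\varepsilon T/4$ under $P_h$ on the event
$$E_h=\Big\{\sum_{t\text{ good}}h(x_t)\ge T/4\Big\}.$$

Under $P_0$, Chebyshev's inequality shows that each round fails to be good with probability at most $1/8$. By Markov's inequality, at least half of the rounds are good with probability at least $3/4$. In that case $E_f$ or $E_{1-f}$ occurs. Hence $P_0(E_h)\ge3/8$ for some $h\in\{f,1-f\}$.

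The data processing inequality gives $\operatorname{KL}(P_0\|P_h)\ge P_0(E_h)\ln(1/P_h(E_h))-\ln2$. Since $\ln2\le\lambda/4$, we get $P_h(E_h)>\delta$. Averaging over $Z$ yields a fixed loss sequence with $\Pr(R\ge\varepsilon T/4)>\delta$.

For the second claim, take $\delta=1/16$ and use $R\ge0$. $\square$

### 2.2 Comparing two arms with one move

Let $m=2^D$ with $D\ge4$. Consider $m$ time intervals of equal length, called *cells*, and let $z_u(x)$ be the average loss of arm $x$ in cell $u$.

A *probe* of the pair $(x,y)$ chooses a uniformly random cell $\tau$, plays $x$ in the cells before $\tau$, and plays $y$ in the others. Let $I_0\supset I_1\supset\dots\supset I_D=\{\tau\}$ be the dyadic intervals of cells that contain $\tau$. Let $S_j$ be the average observed loss on $I_{j-1}\setminus I_j$. Put $\xi_j=1$ if this set lies before $\tau$, and $\xi_j=-1$ otherwise. The $\xi_j$ are independent uniform signs, and $\xi_1,\dots,\xi_j$ determine $I_j$. The probe returns
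$$Y=\frac2{D-2}\sum_{j=2}^{D-1}\xi_j\,(S_j+S_{j+1}-2S_{j-1}).$$

**Lemma 2.6.** *We have $|Y|\le4$ and $Y=U+\sum_u\alpha_u(z_u(x)-z_u(y))$, where $\mathbb EU=0$ and $\mathbb EU^2\le100/D^2$. The coefficients $\alpha_u$ depend only on $\tau$, and they satisfy $\sum_u|\alpha_u|\le8$ and $\mathbb E\sum_u\alpha_u=1$.*

*Proof.* The bound on $|Y|$ holds because $S_j\in[0,1]$. Let $s_j$ be the average of $z_u(y)$ on $I_{j-1}\setminus I_j$, and define $U$ by the formula for $Y$ with $s_j$ in place of $S_j$.

The difference $S_j-s_j$ is $\mathbf 1\{\xi_j=1\}$ times an average of the numbers $z_u(x)-z_u(y)$. This gives the decomposition with $\sum_u|\alpha_u|\le8$. Since $\mathbb E[\xi_j\mathbf 1\{\xi_i=1\}]$ is $\frac12$ for $i=j$ and $0$ otherwise, we have $\mathbb E\sum_u\alpha_u=1$.

Let $M_j$ be the average of $z_u(y)$ on $I_j$, and let $d_j=M_j-M_{j-1}$. With time scaled to $[0,1]$, $\mathbb EM_j^2$ is the action of the linear interpolant of the cumulative loss of $y$ at spacing $2^{-j}$. Since $M_j$ is a martingale with values in $[0,1]$, the increments of this action satisfy
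$$\sum_{j=1}^D\mathbb Ed_j^2=\mathbb EM_D^2-M_0^2\le\tfrac14.$$

From $s_j=M_{j-1}-d_j$, we compute
$$s_j+s_{j+1}-2s_{j-1}=4d_{j-1}-d_{j+1}.$$
Each of the sequences $(\xi_jd_{j-1})_j$ and $(\xi_jd_{j+1})_j$ is a martingale difference sequence. Each sum therefore has mean $0$ and $L^2$ norm at most $\frac12$. Hence $\mathbb EU=0$ and $\|U\|_2\le5/(D-2)\le10/D$. $\square$

### 2.3 Playing a network

For the rest of Section 2, suppose that $T$ is long. Let $m=2^D$ be the largest power of $2$ with $m^{150}\le T$. Then $m>32K$, $D=\Theta(\ln T)$, and $D^2\le m$.

The learner has parameters $P\ge\Delta$ and $L\ge1$ with $PL\le m^3$, to be chosen later. Set
$$v=\frac1{m^2D^2},\qquad\varepsilon=\Big(\frac{PL}{TD^2}\Big)^{1/3},\qquad\eta=\frac\varepsilon v,\qquad p=129m^8\eta.$$
Let $B$ be the least multiple of $m^{37}$ that is at least $m^2P/\varepsilon$. Since $\varepsilon\le m^{-49}$ and $P\ge1/m$, we have
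$$v\ge m^{-3},\qquad\eta\le m^{-46},\qquad p\le v\le\tfrac12,\qquad B\ge m^{50},\qquad BL/\eta\le2\varepsilon T.\tag{1}$$
In particular, $B\le T$.

Append zero losses so that the rounds form $n$ *blocks* of length $B$, with $nB\le2T$. This cannot decrease the regret. A *cell* now consists of $m^{36}$ consecutive rounds, and a *slot* consists of $m$ cells.

At the start of a block, the learner holds a distribution $q$ on $X$. An arm is *active* if $q(x)\ge m^{-4}$. Let $o$ be an arm of largest weight, which is active. The learner also holds a network $w$ on the active arms with price at most $P$.

With probability $p$, the block is a *sprint*. The learner divides each cell into $m^{24}$ batches of $m^{12}$ rounds and runs a fresh copy of Exp3 [ACFS] on the average losses of these batches. We use the following fact [BC, Theorem 3.1]: on any fixed sequence of $s$ loss vectors in $[0,1]^k$, suitably tuned Exp3 has expected regret at most $\sqrt{2sk\ln k}$.

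Otherwise the block is *ordinary*. The learner writes down the following schedule of slots, with all random choices independent.

1. For each pair $e$ of active arms, there are $\kappa_e=1+\lfloor m^2\min\{w_e,m^2\}\rfloor$ consecutive slots, each containing a probe of $e$. Let $\bar Y_e$ be the average of their outputs.
2. For each $x\in X$, there is one slot assigned to $o$. In one uniformly random round of it, the learner plays $x$ instead and records the loss $\tilde\ell(x)$.
3. All remaining slots are assigned to a single arm, drawn with probability proportional to $q(x)-\pi(x)$. Here $\pi(x)$ is the expected fraction of the block's cells that steps 1 and 2 assign to $x$.

Steps 1 and 2 use at most $m^6$ of at least $m^{13}$ slots, and they assign cells only to active arms. Thus $\pi\le q$, and step 3 is well defined.

The learner rotates this schedule cyclically by an independent, uniformly random number of cells, and then plays it. Each cell of the block is then assigned to $x$ with probability exactly $q(x)$. Each cell of the schedule lands on a uniformly random cell of the block.

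Let $\bar\ell(x)$ be the average loss of $x$ in the block. Let $\mu$ be the average over its cells of $\min_xz_u(x)$, and put
$$\rho=\langle q,\bar\ell\rangle-\mu\ge0.$$
Large differences between active arms make the probes noisy, but they also make $\rho$ large, and a sprint gains about $\rho$ per round. The next two lemmas make this precise.

**Lemma 2.7.** *In an ordinary block, $\mathbb E\tilde\ell(x)=\bar\ell(x)$ and $\mathbb E\bar Y_e=\nabla_e\bar\ell$. For any numbers $\phi_e$ that vanish where $w_e=0$,*
$$\mathbb E\Big(\sum_e\phi_e\bar Y_e\Big)^2\le200v\sum_e\phi_e^2\Big(\frac1{w_e}+\frac1{m^2}\Big)+128m^4\rho\Big(\sum_e|\phi_e|\Big)^2.$$

*Proof.* The round that produces $\tilde\ell(x)$ is uniform in the block, which gives the first claim.

Write the output of a probe of $e=(x,y)$ as $U+V$ with $V=\sum_u\alpha_u(z_u(x)-z_u(y))$, as in Lemma 2.6. Given the rotation, the variables $U$ of different probes are independent with mean $0$. Their contribution to $\sum_e\phi_e\bar Y_e$ therefore has second moment at most
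$$\frac{100}{D^2}\sum_e\frac{\phi_e^2}{\kappa_e}\le100v\sum_e\phi_e^2\Big(\frac1{w_e}+\frac1{m^2}\Big).$$

The rotation is independent of the $\alpha_u$, so $\mathbb EV=\nabla_e\bar\ell$. Since $x$ and $y$ are active, every cell satisfies
$$|z_u(x)-z_u(y)|\le m^4\big(\langle q,z_u\rangle-\min_{x'}z_u(x')\big).$$
Hence $\mathbb EV^2\le8\,\mathbb E|V|\le64m^4\rho$. The result follows from Minkowski's inequality and $(a+b)^2\le2a^2+2b^2$. $\square$

We use the subscript $b$ for the quantities of block $b$, and $\mathbb E_b$ for expectation given the earlier blocks. Let $x^*$ be a best fixed arm.

**Lemma 2.8.** *There are random variables $\Lambda_b\in[-1,2]$, each determined by the end of block $b$, with $\mathbb E_b\Lambda_b\le(1-p)\rho_b+258\varepsilon$ and $\mathbb E_b\Lambda_b^2\le\rho_b+4p$, such that*
$$R\le B\sum_{b=1}^n\Big(\Lambda_b-\rho_b+\langle q_b,\bar\ell_b\rangle-\bar\ell_b(x^*)\Big)+12\varepsilon T.$$

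*Proof.* In a sprint, define $\Lambda_b$ so that the learner's loss plus movement is $B(\mu_b+\Lambda_b)$. The movement per round is at most $\Delta m^{-12}\le m^{-11}$. The expected excess loss per round is at most $\sqrt{2k\ln k}\,m^{-12}\le m^{-11}$. Thus $\Lambda_b\in[-1,2]$ has mean at most $2m^{-11}$ in this case.

In an ordinary block, let $\mu_b+\Lambda_b$ be the average over cells of the loss of the assigned arm. Then $\Lambda_b\in[0,1]$ has mean $\rho_b$. The two moment bounds follow, since $2pm^{-11}=258\eta m^{-3}\le258\varepsilon$.

It remains to count the other costs of an ordinary block. Each probe of $e$ accounts for at most two moves along $e$. There are at most $\binom k2+3k+2$ other moves: one into each group of probes, three for each slot of step 2, one into step 3, and one into the block. The movement is therefore at most
$$2\sum_e\kappa_ec_e+\Big(\tbinom k2+3k+2\Big)\Delta\le2m^2P+3k^2\Delta\le5m^2P.$$
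The $k$ exceptional rounds of step 2 add a loss of at most $k\le m^2P$. Over all blocks, these costs total at most $6m^2Pn\le6\varepsilon Bn\le12\varepsilon T$. Substituting $\mu_b=\langle q_b,\bar\ell_b\rangle-\rho_b$ completes the proof. $\square$

### 2.4 Sharp bounds for $\operatorname{opt}_\delta(X,T)$

We now combine these blocks with a multiplicative update. As in the algorithm Exp3.P of [ACFS], the update is biased in favor of arms whose estimates are noisy.

**Theorem 2.9.** *For $0<\delta\le1/16$ and long $T$, we have*
$$\operatorname{opt}_\delta(X,T)=O\Big(\big(\Gamma\ln\tfrac k\delta\big)^{1/3}(T/\ln T)^{2/3}\Big).$$
*Also, $\operatorname{opt}(X,T)=O\big((\Gamma\ln k)^{1/3}(T/\ln T)^{2/3}\big)$.*

*Proof.* Take $P=\Gamma$ and $L=\ln(k/\delta)$. By Lemma 2.1, $P\ge\Delta$ and $PL\le m^3$. In each block, use the network of Lemma 2.2 on the active arms.

In an ordinary block, define $G(o)=0$. For any other active $x$, define $G(x)=\sum_e\phi_e\bar Y_e$, with $\phi$ from Lemma 2.3. For inactive $x$, define $G(x)=\tilde\ell(x)-\tilde\ell(o)$. In every case $G(x)$ has mean $g(x)=\bar\ell(x)-\bar\ell(o)$, and $|G(x)|\le2m^2$.

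There are at most $m^2/2$ pairs, so Lemma 2.7 gives $\mathbb EG(x)^2\le400v+32m^8\rho$ for active $x$. The inactive arms have $|G(x)|\le1$ and total weight at most $m^{-3}\le v$.

Put $\hat g_b=G/(1-p)$ in an ordinary block and $\hat g_b=0$ in a sprint. Then
$$\mathbb E_b\hat g_b=g_b,\qquad|\eta\hat g_b(x)|\le\tfrac12,\qquad\sum_xq_b(x)\,\mathbb E_b\hat g_b(x)^2\le802v+64m^8\rho_b.$$

Start from the uniform distribution $q_1$, and update by
$$q_{b+1}(x)=\frac{q_b(x)}{(1+\eta\hat g_b(x))\,\Phi_b},\qquad\Phi_b=\sum_y\frac{q_b(y)}{1+\eta\hat g_b(y)}.$$
Since $q_{n+1}(x^*)\le1$, we have
$$\prod_b(1+\eta\hat g_b(x^*))\,\Phi_b\ge1/k.\tag{2}$$

For $|u|\le\frac12$, we have $1/(1+u)\le1-u+2u^2$ and $e^u\le1+u+u^2$. Together with Lemma 2.8 and $\eta p\le\eta v=\varepsilon$, these give
$$\begin{aligned}
\ln\mathbb E_b[1+\eta\hat g_b(x^*)]&\le\eta\,g_b(x^*),\\
\ln\mathbb E_b\Phi_b&\le\eta\big(-\langle q_b,g_b\rangle+128m^8\eta\rho_b+1604\varepsilon\big),\\
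\ln\mathbb E_be^{\eta\Lambda_b}&\le\eta\big((1-p+\eta)\rho_b+262\varepsilon\big).
\end{aligned}$$
Because $p\ge\eta+128m^8\eta$, the three right sides sum to at most
$$\eta\big(\rho_b-\langle q_b,\bar\ell_b\rangle+\bar\ell_b(x^*)+1866\varepsilon\big).\tag{3}$$

Let $Q_1,Q_2,Q_3$ be the products $\prod_b\zeta_b/\mathbb E_b\zeta_b$ for $\zeta_b=1+\eta\hat g_b(x^*)$, $\zeta_b=\Phi_b$, and $\zeta_b=e^{\eta\Lambda_b}$, respectively. Each is positive with mean $1$. Combining (2), (3), and Lemma 2.8 yields
$$R\le\frac B\eta\ln(kQ_1Q_2Q_3)+3744\varepsilon T.$$

By Markov's inequality, with probability at least $1-\delta$ all three $Q_i$ are at most $3/\delta$. The logarithm is then at most $4L$, and (1) gives $R\le3752\varepsilon T$. This proves the first claim.

For the second claim, take $\delta=1/16$ and use $\mathbb E\ln Q_i\le0$. $\square$

If $\delta\le1/k$, then $\ln(k/\delta)\le2\ln(1/\delta)$. Every long horizon satisfies the hypotheses of Theorem 2.5, so Theorems 2.5 and 2.9 prove Theorem 1.1.

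### 2.5 A second upper bound for $\operatorname{opt}(X,T)$

For $0\le j<H$, let $X_j$ be the set of centers of a smallest cover of $X$ by balls of radius $r_j$, and let $X_H=X$. Form a tree whose nodes at level $j$ are the points of $X_j$. Give each node $\nu$ at level $j\ge1$ a parent $\nu'$ in $X_{j-1}$ at distance at most $2r_j$. The leaves at level $H$ are the arms. Since $r_Hk\le\Delta=r_0N(r_0)$, we have
$$\sum_{j=1}^H(r_j|X_j|)^\alpha\le\mathcal C_\alpha^\alpha.\tag{4}$$

The next proof uses a tree version of the Tsallis regularizer. The exponent $2/3$ also appears in [RS].

**Theorem 2.10.** *For long $T$, we have $\operatorname{opt}(X,T)=O\big(\mathcal C_{1/3}^{1/3}(T/\ln T)^{2/3}\big)$.*

*Proof.* Put $a=\mathcal C_{1/3}^{1/3}$, so that $\Delta^{1/3}\le a\le5(\Delta k)^{1/3}$. We may therefore take $P=8a^3$ and $L=1$. Let $\beta_j=r_j^{1/3}/a$. Since $r_H>\Delta/(2k)$, we have $\sum_{j=1}^H1/\beta_j\le32k\le m$.

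Discard the nodes that have no arm below them. Sums over $\nu$ run over the remaining nodes other than the root. Write $q(\nu)$ for the weight of the arms below $\nu$, and write $\beta_\nu=\beta_j$ if $\nu$ is at level $j$. By Hölder's inequality and (4), the convex function
$$\Psi(q)=-\sum_\nu\beta_\nu\,q(\nu)^{2/3}$$
takes values in $[-1,0]$.

Given $q$, let $x_\nu$ be a heaviest arm below $\nu$, with $o$ used for the root. For $\nu$ at level $j$, we have $c(x_\nu,x_{\nu'})\le8r_j$. If $x_\nu$ is active, then so is $x_{\nu'}$. If in addition $x_\nu\ne x_{\nu'}$, add the conductance $w_\nu=q(\nu)^{2/3}/\beta_\nu^2$ to this pair. The price of the resulting network is at most $8a^3|\Psi(q)|\le P$.

In an ordinary block, define an unbiased estimate $y_\nu$ of $\bar\ell(x_\nu)-\bar\ell(x_{\nu'})$ as follows. It is $0$ if the two arms coincide. Otherwise it is the appropriate $\pm\bar Y_e$ if $x_\nu$ is active, and $\tilde\ell(x_\nu)-\tilde\ell(x_{\nu'})$ if not.

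Put $\omega_\nu=q(\nu)^{4/3}/\beta_\nu$. Then $\sum_\nu\omega_\nu\le m$ and $\omega_\nu/w_\nu=\beta_\nu q(\nu)^{2/3}$. At each level, the nodes with inactive $x_\nu$ have total weight at most $m^{-3}$. Over all levels, their $\omega_\nu$ thus sum to at most $m^{-4}\cdot m\le v$. Applying Lemma 2.7 to one pair at a time gives
$$\sum_\nu\omega_\nu\,\mathbb Ey_\nu^2\le401v+128m^5\rho.\tag{5}$$

Let $\hat y_\nu=y_\nu/(1-p)$ in an ordinary block and $\hat y_\nu=0$ in a sprint. Let $\hat g_b(x)$ be the sum of $\hat y_\nu$ along the path from $x$ to the root. By telescoping, $\mathbb E_b\hat g_b(x)=\bar\ell_b(x)-\bar\ell_b(o)$.

Choose $q_b$ to minimize $\Psi(q)+\eta\sum_{i<b}\langle q,\hat g_i\rangle$ over all distributions. It has full support. The standard bound for following the regularized leader [LS, Chapter 28] states that
$$\sum_b\big(\langle q_b,\hat g_b\rangle-\hat g_b(x^*)\big)\le\frac{\max\Psi-\min\Psi}\eta+\frac1\eta\sum_b\Big(\eta\langle q_b-q_{b+1},\hat g_b\rangle-D_\Psi(q_{b+1},q_b)\Big),$$
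where $D_\Psi$ is the Bregman divergence.

Each term on the right splits into a sum over nodes. For $\psi(s)=-\beta s^{2/3}$, $s\in(0,1]$, and $|\theta|\le\beta/3$, put $\zeta=3\theta s^{1/3}/(2\beta)\in[-\frac12,\frac12]$. Then
$$\max_{s'\ge0}\big((s-s')\theta-D_\psi(s',s)\big)=\frac{\beta s^{2/3}}3\cdot\frac{\zeta^2(3+2\zeta)}{(1+\zeta)^2}\le\frac{6\theta^2s^{4/3}}\beta,$$
where the maximum is attained at $s'=s(1+\zeta)^{-3}$. This applies to $\theta=\eta\hat y_\nu$, since $|\hat y_\nu|\le8$ and $\beta_\nu\ge1/m$. By (5),
$$\mathbb E\sum_b\big(\langle q_b,\bar\ell_b\rangle-\bar\ell_b(x^*)\big)\le\frac1\eta+\sum_b\big(4812\varepsilon+1536m^5\eta\,\mathbb E\rho_b\big).$$

Since $1536m^5\eta\le p$, the gain $p\rho_b$ in Lemma 2.8 cancels the last term. Hence $\mathbb ER\le B/\eta+O(\varepsilon T)=O(\varepsilon T)$ by (1). $\square$

Theorems 2.5, 2.9, and 2.10 together prove Theorem 1.2.

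## 3 Sharp bounds for paths and grids

Let $\operatorname{MST}(X)$ be the weight of a minimum spanning tree of $X$.

**Proposition 3.1.** *For every finite metric space, we have $\frac12\operatorname{MST}(X)\le\Gamma\le8\,\mathcal C_{1/2}$.*

*Proof.* Let $\chi(r)$ be the number of components of the graph formed by the pairs with $c_e\le r$. Kruskal's algorithm gives $\operatorname{MST}(X)=\int_0^\Delta(\chi(r)-1)\,dr$.

Let $w$ be admissible. If $\chi(r)\ge2$, the indicator of each component has action at least $1$. A pair contributes to at most two of these actions, and only if $c_e>r$. Thus $\sum_ew_e\mathbf 1\{c_e>r\}\ge(\chi(r)-1)/2$ for all $r$. Integrating gives the lower bound.

For the upper bound, use the tree of Subsection 2.5. Put $a_j=\sqrt{r_j|X_j|}$ and $a=\sum_{j=1}^Ha_j$. Add conductance $4a/a_j$ between each node at level $j$ and its parent, unless they are the same point. The price is at most $8a^2\le8\mathcal C_{1/2}$ by (4).

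Let $x_0$ be the root. The Cauchy–Schwarz inequality along the path from $x$ to $x_0$ gives
$$(f(x)-f(x_0))^2\le J_w[f]\sum_j\frac{a_j}{4a}=\frac{J_w[f]}4.$$
Hence the network is admissible. $\square$

On a path, the adversary gains by spreading its hidden function over all dyadic scales in space, just as it spreads its noise over all dyadic scales in time.

**Proposition 3.2.** *Let $X=\{0,\frac1s,\dots,1\}$ with $s\ge2$, and let $h=\lfloor\log_2s\rfloor$. Then $\Gamma\ge h^2/289$.*

*Proof.* Choose $u\in X$ uniformly at random, and let
$$F(x)=\frac1h\sum_{j=1}^h\max\{0,\ 1-2^j|x-u|\}.$$
This is a profile, since it equals $1$ at $u$ and $0$ at an endpoint farthest from $u$.

Fix $x\ne y$ and put $r=|x-y|$. The $j$th tent differs between $x$ and $y$ by at most $\min\{1,2^jr\}$. It differs only if $u$ is at distance less than $2^{-j}$ from $x$ or $y$, which has probability at most $6\cdot2^{-j}$. By Minkowski's inequality,
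$$\|F(x)-F(y)\|_2\le\frac{\sqrt{6r}}h\sum_j\min\big\{(2^jr)^{1/2},(2^jr)^{-1/2}\big\}\le\frac{\sqrt{6r}}h\cdot\frac2{1-2^{-1/2}}\le\frac{17\sqrt r}h.$$
The result follows from Lemma 2.1. $\square$

*Proof of Theorem 1.3.* The grid has $\Delta=1$ and $N(r_j)\le\min\{k,2^{(j+1)d}\}$.

If $d\ge2$, the resulting bound on $r_jN(r_j)$ grows geometrically until $2^j$ is of order $s$, and then decays geometrically. Thus $\mathcal C_{1/3}=O(s^{d-1})$, with a constant depending on $d$. Also $\operatorname{MST}(X)=(k-1)/s\ge s^{d-1}$. The first claim follows from Proposition 3.1 and Theorem 1.2.

If $d=1$, then $r_jN(r_j)\le2$, so $\mathcal C_{1/2}\le2H^2$. Propositions 3.1 and 3.2, together with $\Gamma\ge1$, give $\Gamma=\Theta(\ln^2k)$. The second claim follows from Theorems 1.1 and 1.2. $\square$

## 4 Discussion and open problems

For long horizons, $\operatorname{opt}_\delta(X,T)$ is now determined up to an absolute constant for every finite metric space and every $\delta\le\min\{1/16,1/k\}$. Expected regret is determined up to a constant whenever $\mathcal C_{1/3}=O(\Gamma)$. This includes grids of fixed dimension at least $2$, as well as the uniform metric, where it agrees with [Gan].

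In general, a factor of $(\ln k)^{1/3}$ remains for expected regret. For $k$ evenly spaced points of $[0,1]$, our bounds place $\operatorname{opt}(X,T)/(T/\ln T)^{2/3}$ between $\Omega((\ln k)^{2/3})$ and $O(\ln k)$.

**Question 4.1.** Is $\operatorname{opt}(X,T)=O(\Gamma^{1/3}(T/\ln T)^{2/3})$ for every finite metric space and every long $T$, with an absolute constant?

Short horizons are also open. Our upper bounds require $T$ to be a large power of $k$, while Theorem 2.5 only requires $T\ge64\Gamma\ln(1/\delta)$. For example, if $k$ is any fixed positive power of $T$, Theorem 2.5 and Proposition 3.2 give $\operatorname{opt}(X,T)=\Omega(T^{2/3})$ on the path, so the logarithmic saving disappears there. It would be interesting to find a formula, sharp up to a constant factor, for the transition between the regret $\sqrt{kT}$ and the rates proved here.
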